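# FINITE TEACHING, ARBITRARY TARGETS: SHARP CERTIFICATES FOR MIN-AGGREGATION NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which graph algorithms can be taught to a min-aggregation network by finitely many examples, without regularization, and how many examples this takes. We study networks whose maps are concave and are monotone in the hidden states. Up to sign, they include ReLU max-aggregation networks with nonnegative hidden weights, arbitrary biases and skip connections. A target in this class has a finite teaching set exactly when a piecewise-linear network computes it. For each such target, one finite set measures the worst-case error over all graphs within a factor $1+\varepsilon$, simultaneously for students of every width, depth and norm. At size $P$ and depth $K$, the worst-case number of examples is $2^{P^{\Theta(K)}}$. Among nonnegative linear networks, every target needs exactly $q+1$ examples, where $q$ counts its distinct output channels. Thus two graphs stably identify any such network with one output channel, however large its hidden layers are. With shared weights, teaching at one execution length bounds the error at all lengths.

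## 1 INTRODUCTION

Which graph algorithms does a network have to compute once it fits finitely many examples? Min-aggregation networks can express many dynamic programs (Xu et al., 2020), but a wide network has many other ways to fit a finite set. General guarantees exclude these alternatives with a regularizer and a training set that grows with the required accuracy (Wittig et al., 2026).

Anonymous (2026) showed that the architecture alone can exclude them in one case. For nonnegative, linear, bias-free networks of depth $K$, fitting $K+2$ examples forces exact Bellman–Ford (BF) execution. The proof uses formulas specific to BF. It leaves open whether this property belongs to that one target, and whether it survives nonlinear layers.

We show that it holds for every piecewise-linear target in a much larger architecture. There are three contributions:

1. **Certifying every polyhedral target.** Among concave monotone networks, the finitely teachable targets are exactly the polyhedral ones. Teaching error and worst-case error agree within a factor $1+\varepsilon$ for all students at once. Our bound on the number of examples is optimal up to the constant in its top exponent (Section 3).
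2. **Finding the exact teaching dimension.** Every nonnegative linear target with $q$ output channels needs exactly $q+1$ examples. Identification is stable, with a constant independent of the student (Section 4).
3. **Certifying all execution lengths.** For normalized shared networks, examples at one length control the error at every length $K$. The bound grows linearly in $K$, and this growth is necessary (Section 5).

Section 2 discusses earlier work. The appendices contain complete proofs.

## 2 RELATED WORK

**From Bellman–Ford to arbitrary targets.** Nerem et al. (2026) and Wittig et al. (2026) derive BF extrapolation from a nearly optimal regularized loss. The latter also treat general targets, with an additive guarantee from a metric cover and a Lipschitz penalty. Both allow signed weights, which we do not. Our guarantee is multiplicative, is exact at zero teaching error, and needs no penalty. Our starting point is Anonymous (2026). From that paper we take the graph domain, the normalization of channels, the use of large node values to isolate layers, and the notion of channel exposure.

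**Exposing split channels.** Wittig et al. (2026) offer several routes of equal cost to detect channels that choose different neighbors. Numeroso (2026) makes this duplication quantitative for all pure dynamic programs. He proves that an accurate nonnegative network *contains* a program that is exact at every size, although the network itself may fail. His tolerance depends on the hidden dimension or on a quantity measured from the weights. We certify the network's own output, uniformly in its width. Section 4 also uses duplication, nested so that one pair of graphs tests every layer of a target with arbitrary real weights.

**Finite types and dualities.** With finitely many node colors, a max-aggregation network sees finitely many local types, and a sample can cover them (Dai et al., 2026). On Boolean inputs, monotone networks correspond to Datalog programs (Tena Cucala et al., 2023). Real attributes give a continuum of types. Theorem 1 is a real-valued counterpart of finite duality for trees (Nešetřil & Tardif, 2000) and of the resulting characterizations of queries by examples (Alexe et al., 2011; ten Cate & Dalmau, 2021).

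**Teaching, positivity and bisimulation.** Teaching dimension is due to Goldman & Kearns (1995). Our sign constraints are those of input-convex networks (Amos et al., 2017). Locating a positive measure with a nonnegative function that vanishes on its support is standard in sparse recovery (de Castro & Gamboa, 2012). Our channel distance is a nested transport distance (van Breugel & Worrell, 2005; Pflug & Pichler, 2012). Section 5 uses probabilistic bisimulation (Larsen & Skou, 1991) and the reach-then-distinguish pattern of automata testing (Chow, 1978).

## 3 A FINITE CERTIFICATE FOR EVERY POLYHEDRAL TARGET

Graphs are finite and undirected. They carry node attributes $x_v\in\mathbb R^d_{\ge0}$ and edge attributes $w_{uv}\in\mathbb R^k_{\ge0}$, where $d,k\ge1$. Every node has a loop with $w_{vv}=0$, so $v\in N(v)$. An *example* is a rooted graph $X=(G,v)$ with all attributes in $[0,1]$. Its size and degrees are unrestricted.

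A *concave network* of depth $K\ge1$ starts from empty states $h^0_v$ and computes

$$h^t_v=\min_{u\in N(v)}M_t(h^{t-1}_u,h^{t-1}_v,x_u,x_v,w_{uv})\in\mathbb R^{q_t},\qquad F(G,v)=R(h^K_v,x_v).\tag{1}$$

The minimum is coordinatewise. The readout $R$ and each coordinate of $M_t$ are real-valued concave functions on Euclidean space, nondecreasing in the hidden-state arguments. The network is *polyhedral* if each of these functions is a minimum of finitely many affine functions. It has *size* at most $P$ if $d+k+\sum_tq_t\le P$ and each minimum has at most $2^P$ terms.

Polyhedral networks express all $K$-round recurrences built from minima, sums, nonnegative multiples and affine functions of local attributes. Negating the states in (1) gives max aggregation with convex maps. These may be ReLU or softplus multilayer networks with nonnegative weights on hidden values, arbitrary weights on attributes, and arbitrary biases.

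For a target $f$, a student $F$ and a finite set $T$ of examples, put

$$\|F-f\|=\sup_X|F(X)-f(X)|,\qquad \delta_T(F)=\max_{X\in T}|F(X)-f(X)|.\tag{2}$$

The set $T$ *teaches* $f$ in a class if $\delta_T(F)=0$ implies $\|F-f\|=0$ throughout that class. We use absolute error because no finite set uniformly controls relative error, even for one BF step (Anonymous, 2026, Proposition 5).

**Theorem 1 (Finite certificate).** *Let $f$ be a polyhedral network of depth $K$ and size $P$, and let $0<\varepsilon\le1$. There is a set $T$ of at most $(2/\varepsilon)^{P^{O(K)}}$ examples such that every concave network $F$, of any width and depth, satisfies*

$$\delta_T(F)\le\|F-f\|\le(1+\varepsilon)\,\delta_T(F).\tag{3}$$

*Moreover, the largest underestimation $\sup_X(f(X)-F(X))$ is attained on $T$.*

The student need not be accurate or polyhedral. In any family of concave networks, even one too narrow to express $f$, a minimizer of teaching error therefore has worst-case error within a factor $1+\varepsilon$ of the best in that family. The bound also passes to pointwise limits, such as recurrent networks run to convergence.

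**Proof idea.** For overestimation, keep only the neighbors that the target selects. This preserves the target, can only raise the student, and leaves a graph of bounded size. For underestimation, add every neighbor that the target's Bellman inequalities permit. There are infinitely many, but they form finitely many polytopes, and concave messages are smallest at vertices. These vertices are the same for all students, and they move piecewise affinely with the target's state.

**Corollary 2 (Finitely teachable targets).** *A concave network has a finite teaching set among concave networks if and only if it agrees on all examples with a polyhedral network.*

Neither assumption on the student can be removed. Given $T$, add to the output a triangular bump in $x_{v,1}$ that avoids the values used in $T$. A monotone network can do this with a nonconcave readout. A network with concave maps can do it with a signed readout of three hinge functions.

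**Theorem 3 (Matching lower bound).** *For integers $K\ge1$ and $m\ge\max(2,K)$, some polyhedral network of depth $K$ and size $P=2mK+2$ needs at least $2^{m^K}\ge2^{P^{K/4}}$ teaching examples. This holds even among polyhedral networks of depth $K$.*

The lower bound comes from choices made inside the message maps. We next show how far the count drops when those maps are linear.

## 4 LINEAR NETWORKS: THE EXACT TEACHING DIMENSION

A *linear network* has nonnegative weights $A_t,C_t,r$ and computes

$$z^0_v=x_v,\qquad z^t_v=\min_{u\in N(v)}(A_tz^{t-1}_u+C_tw_{uv}),\qquad F(G,v)=rz^K_v.\tag{4}$$

For $d=k=1$ this is the class of Anonymous (2026), with consecutive matrices multiplied together. These networks are positively homogeneous. Hence any rooted graph can be rescaled to an example, and agreement on examples implies agreement on all graphs.

### 4.1 CHANNELS AND THEIR DISTANCE

The *channels* of depth zero are the $d$ node attributes. A channel of depth $t\ge1$ is a pair $\theta=(\pi,c)$. Here $\pi$ is a finitely supported probability distribution on channels of depth $t-1$, and $c\in\mathbb R^k_{\ge0}$. Its value is

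$$\theta(G,v)=\min_{u\in N(v)}\Big(\sum_\phi\pi(\phi)\,\phi(G,u)+c\cdot w_{uv}\Big).\tag{5}$$

By induction, each coordinate of $z^t$ is a nonnegative multiple of a channel. Indeed, divide its message by the total weight on preceding channels. If that weight is zero, the loop makes the coordinate vanish. After merging equal channels, every nonzero linear network has the form

$$f=\sum_{i=1}^q r_i\theta_i,\qquad r_i>0,\tag{6}$$

with distinct *output channels* $\theta_i$ of depth $K$. Conversely, every such sum is a linear network.

Define a distance $D$ recursively. It equals one for distinct channels of depth zero and for channels of different depths. At equal positive depth,

$$D\big((\pi,c),(\pi',c')\big)=\min\{1,\ \|c-c'\|_1+W_D(\pi,\pi')\},\tag{7}$$

where $W_D$ is the least expected distance over couplings. If all attributes are at most $L$, the loops keep all channel values in $[0,L]$. Induction in (5) then gives

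$$|\theta(G,v)-\theta'(G,v)|\le L\,D(\theta,\theta').\tag{8}$$

### 4.2 ONE EXAMPLE MORE THAN THE NUMBER OF OUTPUT CHANNELS

**Theorem 4 (Exact and stable teaching).** *Let $f$ be a linear network with $q\ge1$ output channels.*

*(a) There are a set $T$ of $q+1$ examples and a constant $C_f$ such that every linear network $F$, of any width and depth, satisfies $\|F-f\|\le C_f\,\delta_T(F)$.*

*(b) No $q$ examples teach $f$, even among linear networks of the same depth with at most $q+1$ output channels.*

*(c) If no row of any $C_t$ is zero, each graph in $T$ can be chosen with at most $3p+2$ nodes. Here $p$ is the total number of entries of the target's matrices $A_t,C_t$.*

The count does not depend on depth, hidden widths or attribute dimensions. Two examples suffice whenever the output is a single minimum. BF is one such target.

**Why two examples can suffice.** Consider one BF step and a student channel $\min_u(x_u+cw_{uv})$. Give a root of value $10$ one neighbor with $(x,w)=(1,1)$. Give a second root of value $9$ two neighbors, $(0,2)$ and $(2,0)$. The outputs are $\min(10,1+c)$ and $2\min(1,c)$. Their difference is nonnegative and vanishes only at $c=1$, so errors in different channels cannot cancel. The next lemma builds such a comparison for any finite set of deep channels.

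**Lemma 5 (Paired probes).** *Let $\Theta=\{\theta_1,\dots,\theta_q\}$ consist of distinct channels of depth $K$. There are $\alpha,\kappa>0$, a vector $b\ge\mathbf 1$, and rooted graphs $G^\pm(y)$ for $y\in[-1,1]^q$, such that*

$$\theta_i(G^\pm(y))=b_i+\alpha y_i,\qquad \theta(G^+(y))-\theta(G^-(y))\ge\kappa\,D(\theta,\Theta)\tag{9}$$

*for all $i$ and every channel $\theta$ of any depth. Each of the two families has a fixed underlying graph and attributes affine in $y$.*

The first identity shows that distinct channels of equal depth are linearly independent. The inequality makes a difference of two outputs penalize every influential weight of the student.

**Ties are necessary.** Suppose an output channel $(\pi,c)$ with $c_1>0$ has a unique minimizing neighbor on each teaching example. Replace it by the average of $(\pi,c+\tau e_1)$ and $(\pi,c-\tau e_1)$. For small $\tau>0$, the teaching outputs stay the same while the function changes. Every teaching set must therefore contain a tie for that channel. Outputs are not smooth in the weights at such ties, which is why counting parameters gives no lower bound.

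## 5 FROM ONE EXECUTION LENGTH TO ALL LENGTHS

Let $d=1$. A *normalized shared network* has a row-stochastic matrix $S$, a nonnegative matrix $C$ and a probability row $\mu$. It computes

$$z^0_v=x_v\mathbf 1,\qquad z^t_v=\min_{u\in N(v)}(Sz^{t-1}_u+Cw_{uv}),\qquad f_K(G,v)=\mu z^K_v.\tag{10}$$

We call the indices of $S$ its states. For a student $(S',C',\mu')$, let $\mathcal O$ contain the states $i$ with $(\mu'S'^j)_i>0$ for some $j\ge0$. Its *exposure* during $J$ steps is

$$a_J=\min_{i\in\mathcal O}\max_{0\le j<J}(\mu'S'^j)_i.$$

**Theorem 6 (All execution lengths).** *Let the target (10) have $n$ states. Fix $J\ge1$ and $H=J+n-1$, and let $T$ be the set given by Theorem 4 for $f_H$. There is a constant $C_{f,J}$ such that every normalized shared student with $a_J>0$ satisfies*

$$\|F_K-f_K\|\le\frac{C_{f,J}\,K}{a_J}\,\max_{X\in T}|F_H(X)-f_H(X)|\qquad(K\ge1).\tag{11}$$

*For some targets, the factor $K$ cannot be replaced by $o(K)$ for any teaching set.*

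A student with at most $J$ states always has $a_J>0$, since a shortest route to a state repeats none. Thus $|\operatorname{supp}\mu|+1$ examples, at a single length, identify the target at all lengths among such students. For BF we have $n=1$ and $H=J$, and $a_J>0$ is the coverage condition of Anonymous (2026, Theorem 9). In general, the additional $n-1$ steps distinguish the target's states.

## 6 CONCLUSION

In concave monotone min-aggregation networks, finite teaching works for exactly the polyhedral targets. Nonlinear messages can require doubly exponentially many examples, while linear messages require exactly $q+1$.

The teaching sets depend on the target, and we do not prove that gradient descent fits them. Our constant $C_f$ grows quickly with depth and as target channels approach one another. The best stability constant for a given number of examples remains to be determined for general targets.

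## A PROOFS FOR CONCAVE NETWORKS

Induction on the layers of (1) gives three properties.

- **Concavity.** On a fixed graph, the states and output are concave in the attributes.
- **Monotonicity.** Passing to a subgraph, with its loops retained, cannot decrease a state or the output.
- **Locality.** At depth $K$, the output depends only on the subgraph induced by nodes within distance $K$ of the root.

Below, $M_t,R$ are the target's maps and $Q=\sum_tq_t$. The student has maps $M'_t,R'$ and depth $K'$.

### A.1 OVERESTIMATION

**Lemma 7.** *There is a set $T^+$ of at most $(2/\varepsilon)^{P^{O(K)}}$ examples such that $\sup_X(F-f)(X)\le(1+\varepsilon)\delta_{T^+}(F)$ for every concave network $F$.*

*Proof. Reduction to small graphs.* Fix an example $(G,v)$. At each node, select a minimizing neighbor for each of the target's $Q$ coordinates. Let $G'$ be induced by the nodes reachable from $v$ through at most $K$ selections. It has at most $N=(Q+1)^K\le P^K$ nodes.

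A node reachable through at most $K-t$ selections has the same target state $h^t$ in both graphs. Indeed, its selected messages are unchanged by induction on $t$, and monotonicity gives the reverse inequality. Thus $f(G',v)=f(G,v)$, while $F(G',v)\ge F(G,v)$. It suffices to treat graphs with at most $N$ nodes.

*Affine regions.* Fix such a rooted graph. Its attributes range over a cube of dimension $n\le PN^2$. Choose a neighbor and an affine piece for every node and target coordinate, and choose a piece of $R$. Composing these choices gives an affine function of the attributes. It is at least $f$, because the target's maps are nondecreasing in the states. At each point, some choice equals $f$.

So $f$ is a minimum of at most $2^P(N2^P)^{NQ}$ affine functions. The cube is therefore covered by $2^{P^{O(K)}}$ polytopes on which $f$ is affine. Each has $2^{P^{O(K)}}$ vertices, since a vertex is determined by $n$ tight inequalities.

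*Sampling.* Put $m=\lceil3(n+1)/\varepsilon\rceil$ and $\tau=(n+1)/m\le\varepsilon/3$. For every one of these polytopes, include in $T^+$ all points $\sum_{j=0}^n(m_j/m)p_j$. Here the $p_j$ are vertices and the $m_j$ are nonnegative integers with sum $m$. Summing over polytopes and rooted graphs gives the stated count.

On each polytope, $g=F-f$ is concave. Write an arbitrary point as a convex combination $p=\sum_{j=0}^n a_jp_j$ of vertices. Since $\sum_j\lceil(1-\tau)ma_j\rceil\le m$, we can choose $m_j\ge(1-\tau)ma_j$. The corresponding sample is

$$p'=(1-\tau)p+\sum_j\tau_jp_j,\qquad \tau_j\ge0,\quad\sum_j\tau_j=\tau.$$

The vertices are samples too. With $\delta=\delta_{T^+}(F)$, concavity gives $\delta\ge g(p')\ge(1-\tau)g(p)-\tau\delta$. Hence $g(p)\le\frac{1+\tau}{1-\tau}\delta\le(1+\varepsilon)\delta$. □

### A.2 POTENTIALS AND FEASIBLE TREES

By continuity and induction, all target states on all examples lie in some interval $[-B,B]$. Consider vectors

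$$\lambda=(x,y^1,\dots,y^K)\in[0,1]^d\times[-B,B]^Q,$$

with $y^0$ empty. Say that $\lambda'$ *supports* $\lambda$ through $w$ if

$$y^t\le M_t(y'^{\,t-1},y^{t-1},x',x,w)\qquad(1\le t\le K).\tag{12}$$

Let $\Lambda$ contain the vectors that support themselves through $0$. We call them *potentials* and write $R(\lambda)=R(y^K,x)$. Let $\mathcal E$ contain the triples $(\lambda',\lambda,w)\in\Lambda^2\times[0,1]^k$ in which each potential supports the other through $w$. Since the target is polyhedral, $\Lambda$ and $\mathcal E$ are polytopes, each defined by $2^{O(P)}$ inequalities.

A *feasible tree* of height $s$ is a finite rooted tree with all leaves at depth $s$. It has a potential at each node and an attribute on each edge, and every edge gives a triple in $\mathcal E$.

We evaluate the student on such a tree as follows. Starting from empty $\ell^0$, define

$$\ell^t(x)=\min_{\xi\in\{0,1\}^d,\ \omega\in\{0,1\}^k}M'_t\big(\ell^{t-1}(\xi),\ell^{t-1}(x),\xi,x,\omega\big).\tag{13}$$

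Each $\ell^t$ is concave. At a leaf, set $H^t_v=\ell^t(x_v)$. At any other node, apply the student's recurrence with the minimum restricted to children:

$$H^t_v=\min_{u\text{ child of }v}M'_t(H^{t-1}_u,H^{t-1}_v,x_u,x_v,w_{uv}).$$

For a feasible tree $U$, write $H^t(U)$ for the root state and $F^\downarrow(U)=R'(H^{K'}(U),x_{\rm root})$. On a fixed tree shape, these quantities are concave in the attributes.

**Lemma 8 (Graphs and feasible trees).** *The following constructions do not depend on the student.*

*(a) Each example $X$ has a feasible tree $U$ of height $K$, with root potential $\lambda$, such that $R(\lambda)=f(X)$ and $F^\downarrow(U)\le F(X)$.*

*(b) Each feasible tree $U$ of height $K$, with root potential $\lambda$, has an example $\widehat U$ such that $f(\widehat U)\ge R(\lambda)$ and $F(\widehat U)\le F^\downarrow(U)$.*

*Proof.* (a) On every example, the student's state at time $t$ and node $v$ is at least $\ell^t(x_v)$. To see this inductively, bound each message below by

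$$M'_t(\ell^{t-1}(x_u),\ell^{t-1}(x_v),x_u,x_v,w_{uv}).$$

Every coordinate of this expression is concave in $(x_u,w_{uv})$, so it is at least its minimum over the corners of the cube.

Now unroll $X$ to depth $K$. A copy of a node $a$ receives one child for each member of $N(a)$, including $a$ itself. Give each copy the attribute and true target states of its original. Equation (1) implies (12), so the tree is feasible and $R(\lambda)=f(X)$.

By induction on $t$, the state $H^t$ at each copy is at most the student's state at the original. At leaves this is the bound just proved. Elsewhere it follows because $M'_t$ is nondecreasing in the states.

(b) Let $Z$ have nodes $(\xi,\omega,\sigma)\in\{0,1\}^d\times\{0,1\}^k\times\{0,1\}$, with node attribute $\xi$. Join each $(\xi,\omega,0)$ to each $(\xi',\omega',1)$ by an edge with attribute $\omega+\omega'\bmod2$. Form $\widehat U$ by joining every leaf of $U$ to every $(\xi,\omega,0)$ through an edge with attribute $\omega$, and adding all loops.

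For every corner $(\xi,\omega)$, each leaf and each node of $Z$ has a neighbor in $Z$ with attribute $\xi$, across an edge with attribute $\omega$. By induction and (13), the student's states at these nodes are at most $\ell^t$. At the other nodes, the neighbors include the children, so the states are at most $H^t$. Hence $F(\widehat U)\le F^\downarrow(U)$.

The graph $Z$ is at distance $K+1$ from the root, so by locality we may delete it when evaluating $f$. All remaining edges and loops satisfy (12) in both directions. Induction gives $h^t_v\ge y^t_v$ at every node, and so $f(\widehat U)\ge R(\lambda)$. □

### A.3 FINITELY MANY AFFINE FAMILIES SUFFICE

A *template* $\tau$ of height $s$ consists of a tree shape, a polytope $\Lambda_\tau\subseteq\Lambda$, and potentials and edge attributes that are affine in $\lambda$. For each $\lambda\in\Lambda_\tau$, they must form a feasible tree $\tau(\lambda)$ of height $s$ with root potential $\lambda$.

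**Lemma 9 (Templates).** *For each $s$ there is a finite family $\mathcal T_s$ of templates with the following property. For every feasible tree $U$ of height $s$ with root potential $\lambda$, some $\tau\in\mathcal T_s$ has $\lambda\in\Lambda_\tau$ and*

$$H^t(\tau(\lambda))\le H^t(U)\quad\text{for every student and every }t\le K'.\tag{14}$$

*The size of $\mathcal T_K$ and the number of inequalities defining each of its domains are at most $2^{P^{O(K)}}$.*

*Proof.* For $s=0$, take a single node with domain $\Lambda$. Suppose $\mathcal T_{s-1}$ has been constructed.

*Construction.* For $\tau\in\mathcal T_{s-1}$ and $\lambda\in\Lambda$, the possible children of type $\tau$ form the polytope

$$\mathcal Q_\tau(\lambda)=\{(\lambda',w):\lambda'\in\Lambda_\tau,\ (\lambda',\lambda,w)\in\mathcal E\}=\{p\in\mathbb R^\nu:A_\tau p\le b_\tau(\lambda)\}.$$

Here $\nu=d+Q+k\le P$, the matrix $A_\tau$ is constant, and $b_\tau$ is affine. For each set $I$ of $\nu$ independent rows, let $p_{\tau,I}(\lambda)$ solve those rows with equality. It is affine in $\lambda$. Put

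$$\mathcal I(\lambda)=\{(\tau,I):p_{\tau,I}(\lambda)\in\mathcal Q_\tau(\lambda)\}.$$

Every vertex of every $\mathcal Q_\tau(\lambda)$ arises from a pair in $\mathcal I(\lambda)$.

Create one template for each nonempty set $\mathcal I$ that occurs in this way. Its root has potential $\lambda$ and one child for each $(\tau,I)\in\mathcal I$. Writing $p_{\tau,I}(\lambda)=(\lambda',w)$, that child carries the subtree $\tau(\lambda')$ and edge attribute $w$. The domain is the polytope $\{\lambda\in\Lambda:\mathcal I\subseteq\mathcal I(\lambda)\}$. All data are affine in $\lambda$, and the tree is feasible on this domain.

*Domination.* Let $U$ have root potential $\lambda$. For each child $u$ of the root, let $U_u$ be its subtree, $\lambda_u$ its potential and $w_u$ its edge attribute. Choose $\tau_u\in\mathcal T_{s-1}$ satisfying (14) for $U_u$. Then $(\lambda_u,w_u)\in\mathcal Q_{\tau_u}(\lambda)$, so $\mathcal I(\lambda)$ is nonempty. Let $V$ be the template for $\mathcal I(\lambda)$, evaluated at $\lambda$.

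We prove $H^t(V)\le H^t(U)$ by induction on $t$. Fix a child $u$, and let $x$ be the root attribute. On $\mathcal Q_{\tau_u}(\lambda)$, the function

$$\psi(\lambda',w)=M'_t\big(H^{t-1}(\tau_u(\lambda')),H^{t-1}(V),x',x,w\big)$$

is coordinatewise concave. At each vertex it is a message received by the root of $V$, so it is at least $H^t(V)$. It is therefore at least $H^t(V)$ on the whole polytope. The two induction hypotheses now give

$$H^t(V)\le\psi(\lambda_u,w_u)\le M'_t\big(H^{t-1}(U_u),H^{t-1}(U),x_u,x,w_u\big).$$

Minimizing over $u$ proves (14).

*Counting.* Let $m_s\ge2$ bound $|\mathcal T_s|$ and the number of inequalities defining $\Lambda$, $\mathcal E$ and each domain. We may take $m_0=2^{O(P)}$. There are at most $m_{s-1}(2m_{s-1})^P$ pairs $(\tau,I)$. Membership of each pair in $\mathcal I(\lambda)$ is decided by at most $2m_{s-1}$ affine inequalities in $\lambda$.

By the standard bound on faces of a hyperplane arrangement, $n$ affine functions in at most $P$ variables have at most $(2n+1)^P$ sign patterns. Hence we may take $m_s\le m_{s-1}^{O(P^2)}$, which gives $m_K\le2^{P^{O(K)}}$. □

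### A.4 PROOF OF THEOREM 1

For each $\tau\in\mathcal T_K$ and each affine piece of $R$, consider the polytope of those $\lambda\in\Lambda_\tau$ where that piece attains $R(\lambda)$. Let $T^-$ contain $\widehat{\tau(\lambda^*)}$ for every vertex $\lambda^*$ of every such polytope. These polytopes have dimension at most $P$, so Lemma 9 gives $|T^-|\le2^{P^{O(K)}}$.

Given an example $X$, take $U$ and $\lambda$ from Lemma 8(a), and then $\tau$ from Lemma 9. On a polytope above that contains $\lambda$, the function $R(\cdot)-F^\downarrow(\tau(\cdot))$ is convex. It is largest at some vertex $\lambda^*$. With $X^*=\widehat{\tau(\lambda^*)}\in T^-$, Lemma 8(b) gives

$$f(X)-F(X)\le R(\lambda)-F^\downarrow(\tau(\lambda))\le R(\lambda^*)-F^\downarrow(\tau(\lambda^*))\le f(X^*)-F(X^*).$$

Thus the largest underestimation is attained on $T^-$. Together with Lemma 7, this proves the theorem for $T=T^+\cup T^-$. □

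### A.5 PROOF OF COROLLARY 2

Theorem 1 gives sufficiency. Conversely, let a finite set $T$, which we may take nonempty, teach $f$. Evaluating $f$ on $T$ calls each of its scalar maps at finitely many arguments. At each argument, choose an affine function that touches the map there and dominates it everywhere. Its state coefficients are nonnegative, because the map is nondecreasing in the states.

Replace each map by the minimum of its chosen affine functions. The resulting network is polyhedral, and by induction it has the same states and outputs on $T$. Since $T$ teaches $f$, it agrees with $f$ on all examples. □

### A.6 PROOF OF THEOREM 3

Take $k=1$ and $d=mK+1$. Index node attributes by $0$ and by pairs $(t,i)\in[K]\times[m]$. Define

$$g_0(v)=\min(x_{v,0},1-x_{v,0}),\qquad g_t(v)=\sum_{i=1}^m\min_{u\in N(v)}\big(g_{t-1}(u)+x_{u,(t,i)}\big).$$

Then $f=g_K$ has $m$ coordinates per layer and size $P=2mK+2\le m^4$.

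Expanding the recurrence produces one occurrence of $g_0$ for each address $a\in[m]^K$. For $\sigma:[m]^K\to\{0,1\}$, replace occurrence $a$ by $x_{v,0}$ if $\sigma(a)=0$, and by $1-x_{v,0}$ otherwise. This defines a polyhedral network $f_\sigma$ of depth $K$. Choices in different summands are independent, so $f=\min_\sigma f_\sigma$.

Let $X_\sigma$ be the complete $m$-ary tree of height $K$, with loops and zero edge attributes. The $i$th child of a node at height $t$ has attribute $(t,i)$ equal to zero. The leaf at address $a$ has attribute $0$ equal to $\sigma(a)$. All other node attributes equal one.

All terms of $f_{\sigma'}(X_\sigma)$ are nonnegative. Their sum can vanish only if each branch $i$ moves to child $i$ at every step. Hence $f_{\sigma'}(X_\sigma)=0$ exactly when $\sigma'=\sigma$.

Now take a nonempty set $T$ with $|T|<2^{m^K}$. Choose one minimizing index for each example, and let $F$ be the minimum of the chosen networks. It is a polyhedral network of depth $K$ that fits $T$. Some $\sigma$ was not chosen, and $F(X_\sigma)>0=f(X_\sigma)$. □

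## B PROOFS FOR LINEAR NETWORKS

### B.1 PROOF OF LEMMA 5

*Layered graphs.* Suppose nodes lie in layers $0,1,2,\dots$, and non-loop edges join consecutive layers. Suppose also that all nodes outside layer zero have attribute $\beta\mathbf 1$. By induction, a depth-$t$ channel has value $\beta$ in every layer above $t$. At a node $v$ in layer $t\ge1$, the loop therefore offers $\beta$, and higher neighbors offer at least $\beta$. Thus

$$\theta(G,v)=\min\Big\{\beta,\ \min_{u\in N(v)\text{ in layer }t-1}\Big(\sum_\phi\pi(\phi)\phi(G,u)+c\cdot w_{uv}\Big)\Big\}.\tag{15}$$

In particular, this value depends only on the part of the graph reached by descending from $v$.

*Construction.* Put $\Theta_K=\Theta$. For $t\ge2$, let $\Theta_{t-1}$ contain all channels read by members of $\Theta_t$. Let $\Theta_0$ contain all $d$ attributes. Write $q_t=|\Theta_t|$ and $n_t=q_{t-1}+k$.

We construct layered trees $G_t^\pm(y)$, for $y\in[-1,1]^{q_t}$, on which the channels in $\Theta_t$ take values $b_t+\alpha_ty$. Nodes outside layer zero have attribute $(\beta+1)\mathbf 1$ in $G^+_t$ and $\beta\mathbf 1$ in $G^-_t$. We choose $\beta$ below. Both trees $G_0^\pm(y)$ are a single node with attribute $2\cdot\mathbf 1+y$, so $b_0=2\cdot\mathbf 1$ and $\alpha_0=1$.

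For $t\ge1$, a *port* $s=(y',\omega)\in[-1,1]^{q_{t-1}}\times[-1,1]^k$ attaches a copy of $G^\pm_{t-1}(y')$ to the root, through an edge with attribute $\mathbf 1+\alpha_{t-1}\omega$. Identify the $i$th channel of $\Theta_t$ with its vector $\xi_i=(\pi_i,c_i)\in\mathbb R^{n_t}$. Its message through port $s$ is

$$\xi_i\cdot(\bar b+\alpha_{t-1}s),\qquad\bar b=(b_{t-1},\mathbf 1).\tag{16}$$

Let $o=(\mathbf 1,0)$, so that $\xi_i\cdot o=1$. Define

$$s_i=-\frac{\xi_i}{2\|\xi_i\|_2},\qquad V_i^+=\{0\},\qquad V_i^-=\{0\}\cup\{\pm(e_l-\xi_{i,l}\,o):1\le l\le n_t\}.$$

Every vector in $V_i^-$ is orthogonal to $\xi_i$. Set $g_i=(0,c_i/\|c_i\|_2^2)$ if $c_i\ne0$, and $g_i=o$ otherwise. In both cases $\xi_i\cdot g_i=1$. The root of $G_t^\pm(y)$ has the ports

$$s_i+\eta_t(\zeta+y_ig_i),\qquad1\le i\le q_t,\quad\zeta\in V_i^\pm.\tag{17}$$

The $\xi_i$ are distinct and satisfy $\xi_i\cdot o=1$, so no two are proportional. Cauchy–Schwarz gives $\xi_i\cdot s_i<\xi_i\cdot s_j$ for $j\ne i$. Choose $\eta_t\in(0,1]$ so small that, for every $y$, all ports lie in $[-1,1]^{n_t}$ and channel $i$ strictly prefers the ports with index $i$. Its best message is then $b_{t,i}+\alpha_ty_i$, where

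$$b_{t,i}=\xi_i\cdot(\bar b+\alpha_{t-1}s_i),\qquad\alpha_t=\alpha_{t-1}\eta_t.$$

These numbers do not involve $\beta$. Choose $\beta>1+\max_{t,i}b_{t,i}$. By (15), the channels in $\Theta_t$ have the claimed values. All attributes are affine in $y$ and lie in $[0,L]$, where $L=\beta+1$. All node attributes are at least one, so $b_t\ge\mathbf 1$.

*The gap at equal depth.* We find $\kappa_t\in(0,1]$ such that every channel $\theta$ of depth $t$ satisfies

$$\Delta:=\theta(G^+_t(y))-\theta(G^-_t(y))\ge\kappa_tD(\theta,\Theta_t)\quad\text{for all }y.\tag{18}$$

At $t=0$ both sides vanish, and we take $\kappa_0=1$.

Let $t\ge1$ and $\theta=(\pi,c)$. If $\theta(G_t^+(y))=\beta+1$, then $\Delta\ge1$ and (18) holds. Otherwise this value is attained at a port $s=s_i+\eta_ty_ig_i$. Write $m^\pm(s')$ for the message of $\theta$ through a port $s'$ in the respective construction.

Move each channel in the support of $\pi$ to a nearest member of $\Theta_{t-1}$. Call the resulting distribution $\bar\pi$, and put

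$$\xi=(\bar\pi,c),\qquad E=\sum_\phi\pi(\phi)D(\phi,\Theta_{t-1}).$$

The port $s$ also occurs in $G^-_t(y)$. The induction hypothesis therefore gives

$$\Delta\ge m^+(s)-m^-(s)\ge\kappa_{t-1}E.\tag{19}$$

By (8), every port $s'$ satisfies $|m^\pm(s')-\xi\cdot(\bar b+\alpha_{t-1}s')|\le LE$. Since $\xi\cdot o=1$, we have $\xi\cdot(e_l-\xi_{i,l}\,o)=(\xi-\xi_i)_l$. Hence some $\zeta\in V_i^-$ satisfies $\xi\cdot\zeta=-\|\xi-\xi_i\|_\infty$, and

$$\Delta\ge m^+(s)-m^-(s+\eta_t\zeta)\ge\alpha_t\|\xi-\xi_i\|_\infty-2LE.\tag{20}$$

Finally, $W_D(\pi,\pi_i)\le E+\|\bar\pi-\pi_i\|_1$. Combining this with (19) and (20) gives

$$D(\theta,\Theta_t)\le E+n_t\|\xi-\xi_i\|_\infty\le\Big[\frac1{\kappa_{t-1}}+\frac{n_t}{\alpha_t}\Big(1+\frac{2L}{\kappa_{t-1}}\Big)\Big]\Delta.$$

Define $1/\kappa_t$ as the bracket. This proves (18).

*Other depths.* Set $G^+(y)=G_K^+(y)$. Obtain $G^-(y)$ from $G^-_K(y)$ by attaching to its root a path of $K+1$ edges with attribute zero. The last new node has attribute zero, and the other new nodes have attribute $\beta\mathbf 1$.

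Channels of depth at most $K$ do not see the last node. They see the other new nodes as layers above $K$, so their values are unchanged. A channel of depth less than $K$ has gap $(\beta+1)-\beta=1$. A channel of depth greater than $K$ has value zero on $G^-(y)$, by following the path and then the loop. Its value on $G^+(y)$ is at least one. Thus (9) holds with $b=b_K$, $\alpha=\alpha_K$ and $\kappa=\kappa_K$. □

### B.2 PROOF OF THEOREM 4

*Stability.* Write $f$ as in (6) and apply Lemma 5. With $y^{(j)}=e_j-\mathbf 1/q$, take

$$X_0=G^+(0),\qquad X_j=G^-(y^{(j)})\quad(1\le j\le q).$$

Dividing their attributes by $L$ gives $T$. On the unscaled graphs, the maximum error is $\delta=L\delta_T(F)$.

The $y^{(j)}$ average to zero, and $\theta(G^+(y))$ is concave in $y$. By (9), every channel satisfies

$$\theta(X_0)-\frac1q\sum_{j=1}^q\theta(X_j)\ge\kappa D(\theta,\Theta).\tag{21}$$

The left side vanishes on $\Theta$. Write the student as $F=\sum_\theta r'(\theta)\theta$ with $r'\ge0$. Summing (21) with these weights, and comparing with $f$, gives

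$$E:=\sum_\theta r'(\theta)D(\theta,\Theta)\le2\delta/\kappa.$$

Move each student channel to a nearest member of $\Theta$, and let $\bar r\in\mathbb R^q$ be the resulting weights. By (8),

$$|(\bar r-r)\cdot(b+\alpha y^{(j)})|\le\delta+LE\qquad(1\le j\le q).$$

The vectors $b+\alpha y^{(j)}$ form a basis. Indeed, their differences span $\mathbf 1^\perp$, and their average $b$ lies outside $\mathbf 1^\perp$. Hence a constant $C_f$ depending only on $f$ satisfies

$$E+\|\bar r-r\|_1\le C_f\,\delta_T(F).\tag{22}$$

On examples, channel values lie in $[0,1]$, so (8) gives $\|F-f\|\le E+\|\bar r-r\|_1$. This proves (a).

*Optimality.* Take at most $q$ examples and a further channel $\theta_{q+1}\notin\Theta$ of depth $K$. Some combination $\sum_{i\le q+1}a_i\theta_i$ with $a\ne0$ vanishes on those examples. Choose its sign so that $a_{q+1}\ge0$. For small $\tau>0$, the function $f+\tau\sum_ia_i\theta_i$ has nonnegative coefficients, so it is a linear network that fits the examples.

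This network differs from $f$. Otherwise Lemma 5, applied to all $q+1$ channels, would give $a\cdot(b+\alpha y)=0$ throughout a cube, forcing $a=0$. This proves (b).

*Graph size.* Under the assumption in (c), every $g_i$ changes only the edge attribute. The subtree at port $(i,\zeta)$ in (17) is then independent of $y$. In each layer, merge all nodes with the same index $(i,\zeta)$. The graph remains layered, and (15) shows that depth-$K$ values at the root are unchanged. The argument for other depths also applies unchanged.

Layer $t-1$ now has at most $q_t(2n_t+1)$ nodes. Since $n_t\ge2$, the total including the root and the attached path is at most

$$K+2+\sum_{t=1}^Kq_t(2n_t+1)\le2+3\sum_{t=1}^Kq_tn_t\le3p+2.\qquad\square$$

## C PROOF OF THEOREM 6

Each state $i$ of either network defines a channel at each depth $t$. Let $D_t(i,j)$ be the distance between two such channels. Write $S_i,c_i$ for the rows belonging to state $i$ in its own network. Then $D_0=0$ and

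$$D_t(i,j)=\min\{1,\ \|c_i-c_j\|_1+W_{D_{t-1}}(S_i,S_j)\}.\tag{23}$$

By induction, $D_t$ is nondecreasing in $t$.

*Separating target states.* The relations $D_t=0$ form refining partitions of the $n$ target states, and each partition determines the next. They are therefore constant from $t=n-1$ onward. Write $i\approx j$ for the final relation. Let $\gamma\in(0,1]$ be the least positive value of $D_{n-1}$ between target states, with $\gamma=1$ if there is none.

*Matching student states.* Let $\delta$ be the teaching error in (11) and put $C_0=C_{f_H}$. Both readouts are probability rows, so (22) gives

$$W_{D_H}(\mu',\mu)\le C_0\delta.\tag{24}$$

For a student state $i$, let $u_t(i)$ be its $D_t$-distance to the set of target states. Equation (23) implies $S'u_{t-1}\le u_t$. For $j<J$ we have $H-j\ge n$, and hence

$$\mu'S'^ju_n\le\mu'S'^ju_{H-j}\le\mu'u_H\le C_0\delta.$$

Thus each $i\in\mathcal O$ has a target state $\sigma(i)$ with $D_n(i,\sigma(i))\le\eta$, where $\eta=C_0\delta/a_J$.

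*Propagation.* We claim that $\|F_K-f_K\|\le5K\eta/\gamma$. Outputs lie in $[0,1]$, so we may assume $\eta\le\gamma/2$.

Call a pair $(i,j)$, with $i\in\mathcal O$ and $j$ a target state, *bad* if $j\not\approx\sigma(i)$. A bad pair has $D_{n-1}(i,j)\ge\gamma-\eta\ge\gamma/2$. Any other pair has $D_t(i,j)=D_t(i,\sigma(i))$ for all $t$.

Fix $i\in\mathcal O$. Since $\eta<1$, equation (23) gives $\|c_i-c_{\sigma(i)}\|_1\le\eta$. It also gives a coupling of the two transition rows with $D_{n-1}$-cost at most $\eta$. The student's row is supported in $\mathcal O$, and this coupling puts mass at most $2\eta/\gamma$ on bad pairs. Reusing it at depth $t$ shows that $U_t=\max_{i\in\mathcal O}D_t(i,\sigma(i))$ satisfies

$$U_0=0,\qquad U_t\le\eta+2\eta/\gamma+U_{t-1}.$$

An optimal coupling in (24) also puts mass at most $2\eta/\gamma$ on bad pairs. By (8),

$$\|F_K-f_K\|\le U_K+2\eta/\gamma\le5K\eta/\gamma.$$

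This proves (11) with $C_{f,J}=5C_0/\gamma$.

*Necessity of linear growth.* Take $k=1$, $S=I_2$, $C=(1,2)^\top$ and $\mu=(1/2,1/2)$. Let the student have the same $C$ and $\mu$, but switch states with probability $p$. Its exposure is $a_J=1/2$. Equations (23) and (8) give $\|F_H-f_H\|\le Hp$, which bounds the error on any teaching set.

Now join two nodes of values $0$ and $1$ by an edge of weight $1/2$. At the second node, the target state is $(1/2,1)$ for every $K\ge1$. The student state is $\big(\tfrac12,\tfrac12+\tfrac12(1-p)^{K-1}\big)$. Therefore

$$\|F_K-f_K\|\ge\tfrac14\big(1-(1-p)^{K-1}\big).$$

Letting $p\to0$ shows that any valid amplification factor is at least $(K-1)/(4H)$. □
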